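# Small Gradients Imply Generalization for Deep ReLU Networks Trained with SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a deep ReLU network trained by stochastic gradient descent generalizes if its gradients are small. We consider networks of depth $H$ without biases, and $m$ training points in $\mathbb{R}^d$ from a distribution that has mass in every direction. The test error exceeds the training margin error by $\tilde O(L^{H(H-1)}\sqrt{d/m})$, where $L$ bounds the gradient of the trained network with respect to its weights at most training points. The bound involves no width, weight norm or smoothness constant. It allows the learning rate $1/\sqrt t$ and depends only polylogarithmically on the number of steps. It holds from a small or balanced initialization, and from any initialization after enough weight decay. In particular, minima with small Hessian trace found by such a run generalize, at every depth. We also prove that, for $H\ge3$, fitting random labels forces gradients of size $\tilde\Omega((m/d)^{1/(2H(H-2))})$. Both exponents are optimal among networks with balanced layers, and balance is the only property of SGD that we use. Finally, we show that with biases every network can be given uniformly small gradients without changing its function.

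## 1 Introduction

One network, trained by one algorithm, can generalize on real labels and memorize random ones (Zhang et al., 2017). An explanation of generalization must therefore use a quantity that distinguishes the two runs. Anonymous (2023) proposed the size of the gradients, measured by a Training Lipschitz constant $L_S$ and a Test Lipschitz constant $L_g$. Their stability argument needs a learning rate $t^{-1+o(1)}$, $O(\log m)$ epochs, bounded spectral norms and a bounded smoothness constant. They also observed experimentally that $L_g$ grows with $m$ under random labels, and left a proof open.

Their proposal is a form of an older one. At an interpolating minimum of the squared loss, the mean squared gradient of the network equals the trace of the Hessian. So the question is whether flat minima generalize (Hochreiter & Schmidhuber, 1997). For ReLU networks, the positive answers we know either concern one hidden layer or also assume a bound on the size or the weights. Moreover, flat networks that memorize do exist (Wen et al., 2023).

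We show that, without biases, SGD cannot reach such networks as long as the squared lengths of its steps have a moderate sum. The product of the gradient norms of layers $2,\dots,H$ bounds the activations of the *first* layer. The first layer acts directly on the data, so its activations bound its weights. SGD nearly conserves the differences between the squared norms of the layers, which carries the bound to all other layers. The argument never compares two trajectories, so the kinks of ReLU cause no difficulty.

| Paper | Networks | Step size | Training length | Key assumptions |
|---|---|---|---|---|
| Hardt et al. (2016) | Smooth | $O(1/t)$ | Polynomial in $m$ | Global smoothness |
| Anonymous (2023) | Deep ReLU | $t^{-1+o(1)}$ | $O(\log m)$ epochs | Small gradients, smoothness, bounded spectral norms |
| Wu & Su (2023) | One hidden layer | Constant | Unrestricted | Linearly stable interpolating minimum |
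| This paper | Deep ReLU | $O(1/\sqrt t)$ | $\exp(o((m/d)^{1/H}))$ steps | Small gradients, no biases, spread inputs, small initial imbalance |
| This paper | Deep ReLU | Square-summable | Unrestricted | As above |

Table 1: Guarantees for SGD based on stability or on the size of the gradients.

Our contributions are as follows.

- In Section 3 we bound all weight norms, and hence the test error, by the gradients at the training points and the imbalance between layers (Theorems 3.4 and 3.5).
- In Section 4 we apply this to SGD (Theorem 4.2) and to flat minima (Corollary 4.4).
- In Section 5.1 we prove that random labels force polynomially large gradients (Theorem 5.1). In Section 5.2 we show that both exponents are optimal (Theorem 5.2).
- In Section 5.3 we show that small gradients put no restriction on the function computed by a deep network with biases (Theorem 5.3).

## 2 Related Work

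Stability bounds for non-convex SGD begin with Hardt et al. (2016), and Kuzborskij & Lampert (2018) made them data-dependent. Ma et al. (2026) allow a step size $1/\sqrt t$ for homogeneous networks. They assume approximate smoothness and a training loss bounded away from zero, and their effective step size on the sphere is still $1/t$. Wang & Ma (2022) bound the weights by the cumulative training loss, which can grow with the sum of the step sizes.

Dinh et al. (2017) showed that rescaling can make a good minimum sharp. Conversely, flatness implies generalization for one hidden layer without biases (Wu & Su, 2023; Wen et al., 2023) and for deep linear networks (Gatmiry et al., 2023). With one hidden layer and biases it does so in one dimension (Qiao et al., 2024), but suffers from the curse of dimensionality (Liang et al., 2025). For deep nonlinear networks, the gradient-based bounds of Wei & Ma (2019) and Ma & Ying (2021) keep weight norms as separate factors. The law of robustness (Bubeck & Sellke, 2021; Shmalo, 2026) concerns gradients with respect to the input and weakens as the width grows. Theorem 5.1 concerns gradients with respect to the weights and holds at every width.

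We borrow several ideas. The conservation law is due to Du et al. (2018), and the norm-based capacity bound to Golowich et al. (2018). Bounding a first-layer neuron by its activations is the key step in the one-hidden-layer results above. The passage from Rademacher complexity to sup-norm covers in Lemma A.1 follows Srebro et al. (2010).

## 3 Small Gradients, Balanced Layers and Generalization

### 3.1 Terminology

The training set $S=\{(x_i,y_i)\}_{i\le m}$ is drawn i.i.d. from a distribution $D$ on $\mathbb{R}^d\times\{\pm1\}$. A network $w=(W_1,\dots,W_H)$ has depth $H\ge2$ and arbitrary finite widths. With $\sigma(t)=\max(t,0)$, it computes
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1})\quad(1\le l<H),\qquad f_w(x)=W_Hh_{H-1}.$$
All norms are Euclidean or Frobenius. The positive constants $c,C$ are absolute unless stated otherwise. The test error and the training margin error are
$$\mathrm{err}(w)=\Pr\nolimits_D\{yf_w(x)\le0\},\qquad \widehat{\mathrm{err}}(w)=\tfrac1m\,\big|\{i:y_if_w(x_i)<1\}\big|.$$

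Gradients are those computed by backpropagation. Let $\Sigma_l$ be the diagonal $0/1$ matrix that marks the positive entries of $h_l$. Then
$$\beta_H=1,\qquad \beta_l=\Sigma_lW_{l+1}^\top\beta_{l+1},\qquad \nabla_lf=\beta_lh_{l-1}^\top,$$
and $\nabla f=(\nabla_1f,\dots,\nabla_Hf)$. Since $h_l=\Sigma_lW_lh_{l-1}$, downward induction gives Euler's identities
$$\langle\nabla_lf,W_l\rangle=f\quad(1\le l\le H),\qquad \langle\beta_l,h_l\rangle=f\quad(1\le l<H).\tag{1}$$

*About the gradients.* We measure the gradient of the output $f$. The gradient of the squared loss vanishes at every interpolating network, so it cannot tell them apart.

We make one assumption on the inputs.

**D1.** Almost surely $\|x\|\le b$. There are $s,\kappa>0$ such that $\Pr\{\langle u,x\rangle\ge s\}\ge\kappa$ for every unit vector $u$.

We call the inputs *standard* if D1 holds with $b=\sqrt d$, $s=1/2$ and $\kappa=3/32$. The uniform distributions on $\{\pm1\}^d$ and on the sphere of radius $\sqrt d$ are standard. This follows from the Paley–Zygmund inequality, since $\langle u,x\rangle$ is symmetric with variance $1$ and fourth moment at most $3$.

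Put $J_u=\{i:\langle u,x_i\rangle\ge s\}$. We call $S$ *spread* if $|J_u|\ge3\kappa m/4$ for every unit vector $u$. By uniform convergence for half-spaces, $S$ is spread with probability at least $1-2e^{-c\kappa^2m}$ when $m\ge Cd/\kappa^2$.

### 3.2 From Gradients to Weights

Write $G(x)=\max_{2\le l\le H}\|\nabla_lf_w(x)\|$. This is at most $\|\nabla f_w(x)\|$.

**Definition 3.1 (Flatness).** A network is *$L$-flat* on $S$ if $|f_w(x_i)|\ge1$ and $G(x_i)\le L$ hold for all but at most $\kappa m/2$ indices $i$.

**Definition 3.2 (Imbalance).** The *imbalance* of $w$ is $\Delta(w)=\max_l\|W_l\|^2-\|W_1\|^2$.

The threshold $1$ is only a normalization. For a margin $\gamma$, apply our results to $\gamma^{-1/H}w$.

**Lemma 3.3.** *For every network and every input,*
$$\|h_1\|\,|f|^{H-2}\le G^{H-1}.$$
*If $H\ge3$, then also*
$$\|h_1\|\,\|\beta_{H-1}\|\,|f|^{H-3}\le G^{H-2}.$$

*Proof.* Each $\nabla_lf$ is an outer product, so $\|\nabla_lf\|=\|\beta_l\|\|h_{l-1}\|$. For $2\le k\le H$, regrouping the factors gives
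$$G^{k-1}\ge\prod_{l=2}^k\|\beta_l\|\|h_{l-1}\|=\|h_1\|\,\|\beta_k\|\prod_{l=2}^{k-1}\|\beta_l\|\|h_l\|\ge\|h_1\|\,\|\beta_k\|\,|f|^{k-2}.$$
The last step uses (1) and Cauchy–Schwarz. Take $k=H$ and $k=H-1$. ∎

**Theorem 3.4.** *If $S$ is spread and $w$ is $L$-flat on $S$, then*
$$\|W_1\|^2\le\frac{4L^{2H-2}}{\kappa s^2},\qquad \max_l\|W_l\|^2\le R^2:=\frac{4L^{2H-2}}{\kappa s^2}+\Delta(w).\tag{2}$$

*Proof.* Call $i$ good if it meets both conditions of Definition 3.1. By Lemma 3.3, $\|h_1(x_i)\|\le L^{H-1}$ for good $i$. For each nonzero row $v$ of $W_1$, the set $J_{v/\|v\|}$ contains at least $\kappa m/4$ good indices. At each of them $\sigma(\langle v,x_i\rangle)\ge s\|v\|$. Summing over rows,
$$\frac{\kappa m}{4}s^2\|W_1\|^2\le\sum_{i\text{ good}}\|h_1(x_i)\|^2\le mL^{2H-2}.$$
The second claim follows from the definition of $\Delta$. ∎

Conversely, $G(x)\le b\max_l\|W_l\|^{H-1}$. So among networks with small imbalance that fit the data, flatness and small weight norm are polynomially equivalent, at every width.

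### 3.3 The Generalization Bound

Let $\mathcal N_H(P)$ be the class of depth-$H$ networks, of any widths, with $\prod_l\|W_l\|\le P$. We use two known results. In both, the $\epsilon_i$ are independent uniform signs.

**F1** (Golowich et al., 2018, Theorem 1). For any $n$ points of norm at most $b$,
$$\mathrm E\sup_{f\in\mathcal N_H(P)}\sum_{i\le n}\epsilon_if(x_i)\le3bP\sqrt{Hn}.$$

**F2** (Koltchinskii & Panchenko, 2002; see Mohri et al., 2018, Chapter 5). For any class $\mathcal F$, with probability at least $1-\delta$, every member satisfies
$$\mathrm{err}\le\widehat{\mathrm{err}}+\frac2m\,\mathrm E\sup_{f\in\mathcal F}\sum_{i\le m}\epsilon_if(x_i)+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

**Theorem 3.5.** *Assume D1 and $m\ge C(d+\log(2/\delta))/\kappa^2$. With probability at least $1-\delta$, for all $L$ and all $L$-flat networks of depth $H$,*
$$\mathrm{err}(w)\le\widehat{\mathrm{err}}(w)+C\,\frac{b\sqrt H\,R^H+\sqrt{\log(2/\delta)}}{\sqrt m},$$
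*where $R$ is given by (2).*

*Proof.* The sample is spread with probability at least $1-\delta/2$. For each $j\ge0$, apply F1 and F2 to $\mathcal N_H(2^j/b)$ with failure probability $\delta2^{-j-2}$. Suppose that all these events hold.

An $L$-flat network has $|f_w(x_i)|\ge1$ for some $i$. Together with Theorem 3.4, this gives $1\le b\prod_l\|W_l\|\le bR^H$. Hence it belongs to a class with $2^j\le2bR^H$. For that class, the bound on $\mathrm{err}-\widehat{\mathrm{err}}$ is
$$6\cdot2^j\sqrt{H/m}+\sqrt{\big(j+2+\log(1/\delta)\big)/(2m)},$$
which is at most the stated quantity. ∎

## 4 Generalization of Stochastic Gradient Descent

We first list the assumptions.

**S1.** For $t=1,\dots,N$ the update is $w_t=(1-\alpha_t\mu)w_{t-1}-\alpha_tg_t$. Here $\alpha_t\ge0$ is the learning rate, $\mu\ge0$ is an optional weight decay, and $\alpha_t\mu\le1$. The vector $g_t$ is a mini-batch average of $\ell'(f(x_i),y_i)\nabla f(x_i)$ at $w_{t-1}$, for any loss $\ell$. The batches, the learning rates and $N$ may depend on the data in any way.

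**S2.** The final network $w_N$ is $L$-flat on $S$.

The run enters our bound through
$$V=\sum_{t\le N}\alpha_t^2\|g_t\|^2,\qquad \Delta_0=\Delta(w_0)\prod_{t\le N}(1-\alpha_t\mu)^2.$$

**Lemma 4.1.** *Under S1, $\Delta(w_N)\le\Delta_0+V$.*

*Proof.* Let $W_{l,t}$ and $g_{l,t}$ be the blocks of $w_t$ and $g_t$ in layer $l$. Put $E_{l,t}=\|W_{l,t}\|^2-\|W_{1,t}\|^2$. By (1), $\langle W_{l,t-1},g_{l,t}\rangle$ does not depend on $l$. The cross terms therefore cancel when we expand the squares, and
$$E_{l,t}=(1-\alpha_t\mu)^2E_{l,t-1}+\alpha_t^2\big(\|g_{l,t}\|^2-\|g_{1,t}\|^2\big).\tag{3}$$
Bound the last term by $\alpha_t^2\|g_t\|^2$, iterate, and maximize over $l$. ∎

Theorem 3.5 holds for all networks at once, so it applies to $w_N$. This gives our main result.

**Theorem 4.2.** *Assume D1 and $m\ge C(d+\log(2/\delta))/\kappa^2$. With probability at least $1-\delta$ over $S$, for all widths, all $L$ and all runs satisfying S1 and S2,*
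$$\mathrm{err}(w_N)\le\widehat{\mathrm{err}}(w_N)+Cb\sqrt{\frac Hm}\left(\frac{4L^{2H-2}}{\kappa s^2}+\Delta_0+V\right)^{H/2}+C\sqrt{\frac{\log(2/\delta)}m}.$$

**Corollary 4.3.** *Suppose in addition that the inputs are standard and $\alpha_t\le\alpha_0/\sqrt t$. Let $L_S=\max_t\|g_t\|$. Then the middle term is at most*
$$C^H\Big(L^{2H-2}+\Delta_0+\alpha_0^2L_S^2\log(eN)\Big)^{H/2}\sqrt{\frac dm}.$$
*If $\alpha_t\le\alpha_0t^{-a}$ with $a>1/2$, then $\log(eN)$ may be replaced by $2a/(2a-1)$.*

*Proof.* Use $V\le L_S^2\sum_t\alpha_t^2$. ∎

Gradient clipping bounds $\alpha_t\|g_t\|$ by design. In that case only the gradients of the final network matter.

**Corollary 4.4 (Flat minima).** *Suppose that $w_N$ interpolates $S$ and that no pre-activation vanishes at a training point. Let $\mathcal T$ be the trace of the Hessian of $\frac1{2m}\sum_i(f_w(x_i)-y_i)^2$ at $w_N$. For standard inputs and under S1, on the event of Theorem 4.2,*
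$$\mathrm{err}(w_N)\le C^H\big(\mathcal T^{H-1}+\Delta_0+V\big)^{H/2}\sqrt{\frac dm}+C\sqrt{\frac{\log(2/\delta)}m}.$$

*Proof.* The residuals vanish, so $\mathcal T=\frac1m\sum_i\|\nabla f(x_i)\|^2$. By Markov's inequality, S2 holds with $L^2=2\mathcal T/\kappa$. ∎

*Discussion: the initialization.* We have $\Delta_0\le1$ at every width in three cases:

- The initial layers have norm at most $1$.
- The initial layers have equal norms.
- The initialization is arbitrary, $\mu>0$, $\sum_t\alpha_t$ diverges, and the run is long enough. The bound has no factor $1/\mu$.

Now take He initialization with a large common hidden width $n$, and $\mu=0$. Initially $\|W_l\|^2=(2+o(1))n$ for $l<H$ and $\|W_H\|^2=O(1)$, with high probability. Then (3) with $l=H$ gives
$$\Delta_0\le\|W_{1,0}\|^2-\|W_{H,0}\|^2\le\|W_{1,N}\|^2+V.$$
By (2), $\Delta_0$ can be dropped at the price of doubling the bracket in Theorem 4.2. In this case, however, $L$ or $V$ must itself grow with $n$.

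## 5 Random Labels and the Limits of the Bound

### 5.1 Random Labelling Case

We use the following assumptions.

**R1.** The labels are independent uniform signs, independent of the inputs.

**R2.** The network satisfies $y_if_w(x_i)\ge1$ and $G(x_i)\le L$ for all but at most $\varepsilon_0m$ indices.

Under R1 the test error is at least $1/2$. For standard inputs and small imbalance, Theorem 3.5 then forces $L\gtrsim(m/d)^{1/(2H(H-1))}$. For $H=2$ the resulting exponent $1/4$ is optimal. Deeper networks obey a stronger law.

**Theorem 5.1.** *Assume D1 and R1, and let $H\ge3$. There are $\varepsilon_0,c,C>0$ depending only on $\kappa$ with the following property. If $m\ge Cd\log(2m)$, then with probability at least $1-3e^{-cm}$ every pair $(w,L)$ satisfying R2 has*
$$(LR)^{H-2}\ge\frac{c\,s\sqrt m}{b\sqrt H\log^2(2m)},$$
*where $R$ is given by (2). In particular, for standard inputs,*
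$$\max\Big\{L,\ \Delta(w)^{1/(2H-2)}\Big\}\ge c\left(\frac m{d\log^4(2m)}\right)^{\frac1{2H(H-2)}}.$$

*Proof outline.* The second inequality of Lemma 3.3 bounds the output weights of the last hidden neurons that are active at a given point. Large output weights can therefore belong only to rarely active neurons. Such neurons correlate poorly with random signs. The complete proof is in Appendix A.

This explains the growth of the Test Lipschitz constant $L_g$, the largest loss gradient of the trained network over the support of $D$. Under R1 the support contains both $(x_i,1)$ and $(x_i,-1)$. For the logistic loss, one of them has $|\ell'|\ge1/2$, so $L_g\ge\frac12\max_i\|\nabla f(x_i)\|$.

Now fix $H\ge3$, take standard inputs with $d\le m^{1-\Omega(1)}$, and let $\Delta_0+V$ be polylogarithmic in $m$. Every such run that fits the labels with margin $1$ has, at any width,
$$L_g=\tilde\Omega\big((m/d)^{1/(2H(H-2))}\big).$$

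### 5.2 Optimality of Both Exponents

Put $e_1=H(H-1)$. Put $e_2=H(H-2)$ for $H\ge3$, and $e_2=2$ for $H=2$.

**Theorem 5.2.** *Let $\varepsilon\in(0,1)$ and $d=\lceil\log_2(2m/\varepsilon^2)\rceil$, and let $x$ be uniform on $\{\pm1\}^d$. Define*
$$L_j=3\sqrt d\,\big(32d^2\sqrt m/\varepsilon\big)^{1/e_j}\qquad(j=1,2).$$

1. *Let $y=1$ always. For every sample there is a network with $\Delta(w)=0$, $\widehat{\mathrm{err}}(w)=0$ and $\mathrm{err}(w)\ge1-\varepsilon$, such that $\|\nabla_lf(x_i)\|\le L_1$ for all $l$ and $i$.*
2. *Assume R1. With probability at least $1-\varepsilon$ there is a network with $\Delta(w)=0$ and $\widehat{\mathrm{err}}(w)\le\varepsilon$, such that $\|\nabla_lf(x)\|\le L_2$ for all $l$ and all $x\in\{\pm1\}^d$.*

*Proof outline.* One chain of neurons carries the output. A second part of the network stores a table of labels and amplifies it from layer to layer. Inactive ReLU gates prevent any gradient from reaching the table. The complete proof is in Appendix B.

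Here $d=O(\log m)$ for fixed $\varepsilon$. So, up to factors polynomial in $d$ and $\log m$, the number of samples needed for all balanced $L$-flat networks to generalize is $L^{2H(H-1)}$. For $H\ge3$, the number of random labels they can fit is $L^{2H(H-2)}$.

### 5.3 Discussion on the Applicability of Our Results

- *Balance is needed.* Appendix B gives unbalanced networks of depth three that compute any function $\{\pm1\}^d\to\{\pm1\}$ with $G\le\sqrt d$ on the whole cube.
- *A condition on the inputs is needed.* A constant input coordinate violates D1 and acts as a bias. Flat networks with one hidden layer can then memorize (Wen et al., 2023).
- *What we do not prove.* We do not show that SGD produces small gradients on any particular task. Theorem 5.2 shows optimality among balanced networks, and we do not claim that SGD from a random start finds those networks. Our constants are exponential in the depth.

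The absence of biases matters even if the gradients are small at every input. Without biases, $\nabla_xf=W_1^\top\beta_1$. By Theorem 3.4, an $L$-flat network therefore satisfies
$$\|x\|\,\|\nabla_xf(x)\|\le\frac{2L^{H-1}}{s\sqrt\kappa}\,\|\nabla_1f(x)\|,$$
however it was trained. With biases no such inequality holds.

**Theorem 5.3.** *Let $F$ be a ReLU network with biases that maps a compact set $X$ into $[0,1]$. There is a ReLU network with biases and four more hidden layers that equals $F$ on $X$, and whose gradient with respect to all its parameters has norm at most $2$ at every point of $X$.*

The proof is in Appendix C. This is a converse to Dinh et al. (2017), who make a network sharp without changing its function.

## 6 Conclusion

For deep ReLU networks without biases, small gradients and the conservation law of SGD together imply generalization. This holds at every width and for learning rates as slow as $1/\sqrt t$. Memorization correspondingly forces gradients that grow as a power of the sample size, and we determined both exponents for balanced networks. It remains open whether finer properties of SGD improve these exponents. Convolutional networks are also open, since their layer gradients are not of rank one.

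## A The Law for Random Labels Proved

A set $\mathcal U\subset\mathbb{R}^n$ *shatters* a set of coordinates $J$ *with margin $\gamma$* if there are reals $r_i$ such that, for all signs $\epsilon_i$, some $v\in\mathcal U$ has $\epsilon_i(v_i-r_i)\ge\gamma$ for all $i\in J$. We use one further known result.

**F3** (Alon et al., 1997). Let $\mathcal U\subset[-A,A]^n$ and $0<\gamma\le A$. If $\mathcal U$ shatters no more than $k$ coordinates with margin $\gamma/4$, then it has a sup-norm $\gamma$-cover of size at most $\exp\big(C(k+1)\log^2(2nA/\gamma)\big)$.

**Lemma A.1 (Rarely active neurons).** *Let $\mathcal U=-\mathcal U\subset\mathbb{R}^n$ satisfy $\mathrm E\sup_{v\in\mathcal U}\sum_{i\in J}\epsilon_iv_i\le A\sqrt{|J|}$ for every $J$. Let $n(v)$ be the number of positive entries of $v$. Then, with $0/0=0$,*
$$\mathrm E\sup_{v\in\mathcal U}\frac{\big|\sum_i\epsilon_i\sigma(v_i)\big|}{\sqrt{n(v)}}\le CA\log^2(2n).$$

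*Proof.* Taking $|J|=1$ shows that $\mathcal U\subset[-A,A]^n$. If $J$ is shattered with margin $\gamma$, then $\gamma|J|\le A\sqrt{|J|}$, so $|J|\le A^2/\gamma^2$.

Put $\gamma_j=2^{-j}A$ for $0\le j\le j_*=\lceil\log_2\sqrt n\rceil$. By F3 there are $\gamma_j$-covers of sizes $N_j$ with $\log N_j\le C4^j\log^2(2n)$. For $j=0$ we use $\{0\}$. Shift the $j$-th cover down by $\gamma_j$ in every coordinate. Each $v\in\mathcal U$ then has an approximation $v^j$ with
$$v_i-2\gamma_j\le v_i^j\le v_i\quad\text{for all }i,$$
and $\sigma(v^0)=0$.

Since the approximations lie below $v$, the increment $\sigma(v^j)-\sigma(v^{j-1})$ is supported on the positive entries of $v$. Its norm is therefore at most $4\gamma_j\sqrt{n(v)}$.

As $v$ varies, these increments have at most $N_jN_{j-1}$ directions. The expected maximum of $|\langle\epsilon,\cdot\rangle|$ over the corresponding unit vectors is at most
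$$\sqrt{2\log(2N_jN_{j-1})}\le C2^j\log(2n).$$
So each level contributes at most $CA\log(2n)$ to the expectation in the lemma. The remainder $\sigma(v)-\sigma(v^{j_*})$ contributes at most $2\gamma_{j_*}\sqrt{n(v)}\le2A$. Summing over the levels proves the claim. ∎

**Proof of Theorem 5.1.** Condition on inputs that form a spread sample. Let $\mathcal I$ be the family of sets obtained by deleting at most $2\varepsilon_0m$ indices from some $J_u$. It does not depend on the labels. Choose $\varepsilon_0\le\kappa/8$ small enough and $C$ large enough. Then every $I\in\mathcal I$ has $|I|\ge\kappa m/2$, and Sauer's lemma gives
$$\log|\mathcal I|\le(d+1)\log(m+1)+2\varepsilon_0m\log\frac e{2\varepsilon_0}\le\frac{\kappa m}{32}.$$

*Step 1: classes that cannot fit the labels.* For $I\in\mathcal I$ and $\psi\in\mathcal N_{H-1}(1)$, let $n_I(\psi)$ be the number of $i\in I$ with $\psi(x_i)>0$. Let $\mathcal F_I$ consist of the finite sums
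$$\sum_kc_k\sigma(\psi_k),\qquad \psi_k\in\mathcal N_{H-1}(1),\qquad \sum_k|c_k|\sqrt{n_I(\psi_k)}\le M\sqrt{|I|},$$
where $M=c_1\sqrt{\kappa m}/\big(b\sqrt H\log^2(2m)\big)$. By F1, Lemma A.1 applies with $A=3b\sqrt H$. For a small absolute constant $c_1$ it gives
$$\mathrm E_y\sup_{f\in\mathcal F_I}\sum_{i\in I}y_if(x_i)\le CMb\sqrt{H|I|}\,\log^2(2m)\le|I|/2.$$

Let $Z_I$ be the same supremum with $f(x_i)$ clipped to $[-1,1]$. By the contraction inequality, $\mathrm EZ_I\le|I|/2$. One label changes $Z_I$ by at most $2$, so McDiarmid's inequality gives
$$\Pr\{Z_I\ge|I|\}\le e^{-|I|/8}\le e^{-\kappa m/16}.$$
By a union bound, with probability at least $1-e^{-\kappa m/32}$ there are no $I\in\mathcal I$ and $f\in\mathcal F_I$ with $y_if(x_i)\ge1$ throughout $I$. Assume this event.

*Step 2: a set on which the first layer is active.* Let $(w,L)$ satisfy R2. Then $w$ is $L$-flat, so $0<\|W_l\|\le R$ for all $l$.

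Draw a row $v$ of $W_1$ with probability $\|v\|^2/\|W_1\|^2$, and let $\pi_i=\Pr\{i\in J_{v/\|v\|}\}$. Then
$$\|h_1(x_i)\|^2\ge s^2\pi_i\|W_1\|^2.$$
The expected number of $i\in J_{v/\|v\|}$ with $\pi_i<\varepsilon_0$ is at most $\varepsilon_0m$. Fix a row for which this number is at most $\varepsilon_0m$. Delete these indices and the exceptions in R2 from $J_{v/\|v\|}$. This leaves a set $I\in\mathcal I$. For $i\in I$, Lemma 3.3 gives
$$\|\beta_{H-1}(x_i)\|\le\frac{L^{H-2}}{s\sqrt{\varepsilon_0}\,\|W_1\|}.\tag{4}$$

*Step 3: the last hidden layer.* Let $u_k$ be the nonzero rows of $W_{H-1}$, and let $a_k$ be the matching entries of $W_H$. By homogeneity, $f_w=\sum_kc_k\sigma(\psi_k)$ with $\psi_k\in\mathcal N_{H-1}(1)$ and
$$c_k=a_k\|u_k\|\prod_{l\le H-2}\|W_l\|.$$
The $k$-th entry of $\beta_{H-1}(x_i)$ is $a_k$ if $\psi_k(x_i)>0$, and is zero otherwise. Hence $\sum_ka_k^2n_I(\psi_k)=\sum_{i\in I}\|\beta_{H-1}(x_i)\|^2$. By Cauchy–Schwarz and (4),
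$$\sum_k|c_k|\sqrt{n_I(\psi_k)}\le\prod_{l\le H-1}\|W_l\|\,\Big(\sum_{i\in I}\|\beta_{H-1}(x_i)\|^2\Big)^{1/2}\le\frac{(LR)^{H-2}}{s\sqrt{\varepsilon_0}}\sqrt{|I|}.$$
The network has margin $1$ on $I$, so $f_w\notin\mathcal F_I$ by Step 1. Therefore $(LR)^{H-2}>s\sqrt{\varepsilon_0}\,M$, which is the first claim.

For standard inputs, put $L'=\max\{L,\Delta(w)^{1/(2H-2)}\}$. Then $LR\le C(L')^H$, and the second claim follows by taking roots. ∎

## B Optimality Proved

Put $B=8d^22^{d/2}$. For the $d$ of Theorem 5.2, we have $2B\le32d^2\sqrt m/\varepsilon$. In this appendix $x^{(j)}$ is the $j$-th coordinate of $x$.

**Lemma B.1.** *Every even function $\phi:\{\pm1\}^d\to\{\pm1\}$ equals $\sum_jc_j\sigma(\langle v_j,x\rangle)$ on the cube, for some $c_j,v_j$ with $\sum_j|c_j|\|v_j\|\le B$.*

*Proof.* Since $\phi$ is even, it is a function of the signs $\xi_j=x^{(1)}x^{(j)}$, $j\ge2$. Expand it in the parities of these signs. By Parseval and Cauchy–Schwarz, the absolute values of the coefficients sum to at most $2^{d/2}$.

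The parity of a set $T$ is a $\pm1$-valued function of the integer $t=\sum_{j\in T}\xi_j$. This integer takes at most $d$ values $k$, all with $|k|\le d-1$. On the integers,
$$\mathbf 1\{t=k\}=\tfrac12\big(|t-k+1|-2|t-k|+|t-k-1|\big).$$
For $|k'|\le d$ we have $|t-k'|=\big|\sum_{j\in T}x^{(j)}-k'x^{(1)}\big|$. This is a sum of two ReLU neurons whose weight vectors have norm at most $2d$. So each parity costs at most $8d^2$. ∎

**Proof of Theorem 5.2.** We first choose an even function $\phi$.

For part 1, let $\phi=1$ at the points $\pm x_i$ and $\phi=-1$ elsewhere. Its test error is at least $1-2m/2^d\ge1-\varepsilon$.

For part 2, a given $x_i$ equals $\pm x_j$ for some $j\ne i$ with probability at most $\varepsilon^2$. By Markov's inequality, with probability at least $1-\varepsilon$ there are at most $\varepsilon m$ such indices. Choose $\phi$ to agree with all the other labels.

It now suffices to compute $\phi$ by a network with $\Delta=0$ whose layer gradients are at most $3\sqrt d\,\lambda$ at the required points. Here $\lambda=(2B)^{1/e_j}\ge1$ in part $j$.

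*Depth two.* Rescale the neurons of Lemma B.1 so that $\|v_j\|=|c_j|$. Then $\Delta=0$, and both layer gradients are at most $\sqrt{dB}$.

*Components for larger depth.* Put $\rho=\lambda^{H-1}$. All weights not specified below are zero.

- The *carrier* has neurons $\sigma(\pm\rho x^{(1)})$ in layer 1. In each later layer it has one neuron, with weight $1/\lambda$ from each carrier neuron of the previous layer. Its value in layer $l\ge2$ is $\lambda^{H-l}$.
- The *table* has in layer 1 the neurons of Lemma B.1. They are rescaled to represent $\rho^2\phi/B$ with $\|v_j\|=|c_j|$, so that $\sum_jc_j^2\le\rho^2$. In layer $l\ge2$ it has the two neurons $T_l^\pm=\sigma(\pm\rho^l\phi/B)$. These use the weights $\pm c_j$ for $l=2$. For $l\ge3$ their pre-activations are $\pm\rho(T_{l-1}^+-T_{l-1}^-)$.
- Layer 1 also has an unused neuron $\sigma(2\rho x^{(1)})$.

*Part 1, $H\ge3$.* Here $\rho^H=2B$. Continue the carrier and the table to layer $H-1$, and let the output be
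$$\lambda^{-1}\cdot(\text{carrier})-\rho\,T_{H-1}^-=1-2\sigma(-\phi)=\phi.$$
At a training point $T_{H-1}^-$ is inactive, and $T_{H-1}^+$ has no outgoing weight. So the backpropagated vectors vanish on the whole table.

*Part 2, $H\ge4$.* Here $\rho^{H-1}=2\lambda B$. Continue the carrier and the table to layer $H-2$. Give layer $H-1$ two neurons with pre-activations
$$\lambda^{-1}\cdot(\text{carrier})-\rho\,T_{H-2}^\mp=\lambda-2\lambda\sigma(\mp\phi)=\pm\lambda\phi$$
and output weights $\pm1/\lambda$. The output is $\phi$. At every point of the cube, the active table neuron of layer $H-2$ feeds only the inactive neuron of layer $H-1$. So again the backpropagated vectors vanish on the whole table.

*Norms and gradients in these two cases.* We have $6\rho^2\le\|W_1\|^2\le7\rho^2$, and $\|W_l\|^2\le4\rho^2+2$ for $l\ge2$. Thus $\Delta=0$.

At the required points $\|\beta_l\|=\lambda^{l-H}$ for all $l$, and $\|h_1\|\le\sqrt{7d}\,\lambda^{H-1}$. The table values in layers $l\ge2$ are at most $2$, so $\|h_l\|\le\sqrt5\,\lambda^{H-l}$ there. It follows that
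$$\|\nabla_lf\|=\|\beta_l\|\|h_{l-1}\|\le3\sqrt d\,\lambda\quad\text{for every }l.$$

*Part 2, $H=3$.* Here $\lambda^3=2B$. We use one neuron per point, as in the memorizing networks of Wen et al. (2023). Layer 1 consists of $\sigma(\pm\lambda^2x^{(j)})$ for $j\le d$. For each $v\in\{\pm1\}^d$, layer 2 has a neuron with pre-activation
$$\lambda\big(\langle v,x\rangle-(d-1)|x^{(1)}|\big)$$
and output weight $\phi(v)/\lambda$. The pre-activation is $\lambda$ at $x=v$ and at most $-\lambda$ elsewhere, so the output is $\phi$.

Each row of $W_2$ has norm at most $2d/\lambda$. Hence $\|W_2\|$ and $\|W_3\|$ are at most $2d\,2^{d/2}/\lambda\le\lambda^2\le\|W_1\|$, and $\Delta=0$. The three layer gradients are at most $2d^{3/2}/\lambda^2$, $\sqrt d\,\lambda$ and $\lambda$. Each is at most $3\sqrt d\,\lambda$. ∎

None of these bounds depends on the value in $[0,1]$ assigned to $\sigma'(0)$. Setting $\lambda=1$ in the last construction, which does not need $\phi$ to be even, gives the unbalanced networks of Section 5.3.

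## C Networks with Biases

**Proof of Theorem 5.3.** Let $n$ be large, and put $u_k=nF(x)-k+1$ for $k=1,\dots,n$. Each $u_k$ is an affine function of the last hidden layer of $F$. Replace the output layer of $F$ by four hidden layers and a new output:
$$q_k=\sigma(u_k+1),\quad p_k=\sigma(3-q_k),\quad r_k=\sigma(p_k-1),\quad \theta_k=\sigma(1-r_k),\quad f=\frac1n\sum_k\theta_k.$$
Then $\theta_k$ is $u_k$ clipped to $[0,1]$, so $f=F$ on $X$. Also
$$\|q\|\le2n^{3/2},\qquad \|p\|,\|r\|\le3\sqrt n,\qquad \|\theta\|\le\sqrt n.$$

The backpropagated vector in layer $\theta$ has norm at most $n^{-1/2}$. If $u_k<0$ then $\theta_k$ has a negative pre-activation, and if $u_k>1$ then $r_k$ does. So at most two indices $k$ pass a gradient to the layers $r$, $p$ and $q$. The backpropagated vectors in these layers have norm at most $2/n$. In the original layers they have at most twice their norm in $F$.

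Now multiply the output of each hidden layer $l$ by a factor $a_l>0$, and compensate in the next layer. The function is unchanged. The weight gradient of layer $l$ is multiplied by $a_{l-1}/a_l$, and its bias gradient by $1/a_l$. Here the factor is $1$ at the input and at the output.

For the original hidden layers take $a_l=K^l$. Their gradients become $O(1/K)$, uniformly on $X$ and in $n$. Fix $K$ so that their squared norms sum to at most $1/2$. The input to layer $q$ is then bounded on $X$ by a constant $A$ that does not depend on $n$.

Put $\eta=n^{-1/8}$ and scale the new layers as follows.

| Layer | Factor | Weight gradient at most | Bias gradient at most |
|---|---|---|---|
| $q$ | $\eta^3n^{-1/2}$ | $2A\eta$ | $2\eta$ |
| $p$ | $\eta^2$ | $4\eta$ | $2\eta^6$ |
| $r$ | $\eta\,n^{-1/2}$ | $6\eta$ | $2\eta^3$ |
| $\theta$ | $n^{-1/2}$ | $3\eta$ | $1$ |
| Output | $1$ | $1$ | $1$ |

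The squared norm of the whole gradient is at most $1/2+3+O(\eta^2)$ on $X$. This is less than $4$ for large $n$. ∎
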